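\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rek}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\begin{document}

\title[Signed, Structured Matrix Ensembles]{A Short Proof of the Limit Theorem for Signed, Structured Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random changes of sign move the spectrum of a structured matrix toward the semi-circle. Consider $N\times N$ real symmetric matrices filled with i.i.d.\ variables of mean 0, variance 1 and finite higher moments, where each variable occurs $o(N)$ times in a row and the rescaled spectral measures have a non-random limit $\tmu$. Independently for each symmetric pair of entries, keep the sign with probability $p\in[1/2,1]$ and reverse it otherwise. A theorem of Beckwith, Luo, Miller, Shen and Triantafillou states that the new limit is the semi-circle if $p=1/2$, and that for $p>1/2$ it has bounded support exactly when $\tmu$ does. We give a short proof, which also identifies the limit as the free convolution of a dilate of $\tmu$ with a semi-circle. If the original ensemble converges in their sense (the average moments converge and determine $\tmu$), then the signed ensemble converges almost surely, with no need for an even density. If it only converges weakly in probability, then so does the signed ensemble, but almost sure convergence can fail.

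The proof does not count pairings. We freeze the structured matrix and subtract the mean of the signs. The structure then matters only through $\tmu$ and one operator norm, and a single integration by parts gives the equation for the limit.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}

The rescaled eigenvalues of a large real symmetric matrix with independent standardized entries follow Wigner's semi-circle law \cite{Wig}. Forcing many entries to be equal can change the limit. For Toeplitz matrices it has unbounded support \cite{BDJ,HM}, and for palindromic Toeplitz matrices it is Gaussian \cite{MMS}.

Beckwith, Luo, Miller, Shen and Triantafillou \cite{BLMST} connected these behaviors by multiplying the entries of a structured matrix by independent biased signs. They use the method of moments. For Toeplitz ensembles they reduce each moment to a sum over pairings, and find the effect of the signs on a pairing from its crossings. They sketch the extension to general structures, and refer to the counting arguments of earlier papers for convergence. Bose and Mukherjee \cite{BM} later developed a moment method for Hadamard products of two centered patterned matrices. It recovers the case of unbiased signs when each variable occurs a bounded number of times in a row. We know of no other treatment of the general theorem.

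We fix the setting and notation before stating the result.

\begin{defi}\label{def:ensemble}
Let $x=(x_1,x_2,\dots)$ be i.i.d.\ real random variables whose law $\mathfrak p$ has mean 0, variance 1 and finite higher moments. A \textbf{structured ensemble} is a sequence of matrices
\[
A_N\ =\ (a_{ij})_{1\le i,j\le N},\qquad a_{ij}\ =\ x_{L_N(i,j)},
\]
where the \textbf{labels} $L_N(i,j)=L_N(j,i)$ are non-random positive integers. We write $\Delta_N$ for the largest number of times that a label occurs in one row.
\end{defi}

The size $N$ may run through any infinite set of positive integers, and no relation is assumed between the labels for different $N$. We often drop the subscript $N$.

\begin{itemize}
\item Matrices: $\|M\|$ is the operator norm, $\tr M=N^{-1}\Tr M$ is the normalized trace, $M\circ M'$ is the entrywise (Hadamard) product, and $J$ is the matrix of all ones.

\item Spectral measures: $\mu_M$ puts mass $1/N$ at each eigenvalue of $M$, and $\tmu_M=\mu_{M/\sqrt N}$.

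\item Transform and radius: for a measure $\mu$ on $\mathbb R$ and $\Im z>0$,
\[
s_\mu(z)=\int\frac{d\mu(\lambda)}{\lambda-z},\qquad
\rad\mu=\sup\{|\lambda|:\lambda\in\operatorname{supp}\mu\}\in[0,\infty].
\]

\item Convergence in moments: $\tmu_{A_N}$ converges \emph{in moments} to a probability measure $\tmu$ if each of its expected moments tends to the corresponding moment of $\tmu$, and $\tmu$ is determined by its moments. This is how \cite{BLMST} defines a limiting spectral measure.

\item Signs: fix $p\in[1/2,1]$. The symmetric matrix $\cE_N=(\epsilon_{ij})$ has independent entries for $i\le j$, equal to $1$ with probability $p$ and to $-1$ otherwise. The sequence $(\cE_N)$ is independent of $x$. The mean and variance of a sign are
\[
\theta\ =\ 2p-1,\qquad t\ =\ 1-\theta^2.
\]
\end{itemize}

\subsection{Results}

Our starting point is the identity
\begin{equation}\label{eq:split}
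A\circ\cE\ =\ \theta A+A\circ(\cE-\theta J).
\end{equation}
Once $A$ is frozen, the first term is a fixed matrix. The second has independent centered entries on and above the diagonal, with variances $ta_{ij}^2$. We show that these variances may be replaced by the constant $t$ whenever $\|A\circ A-J\|=o(N)$, and that this bound follows from the hypotheses. Every structure and every $p$ can therefore be treated at once.

The following is the main theorem of \cite{BLMST} (Theorem 1.2 there), with a formula for the limit added and the evenness assumption on $\mathfrak p$ removed.

\begin{thm}\label{thm:main}
Let $A_N$ be a structured ensemble satisfying the following conditions.
\begin{enumerate}
\item The measures $\tmu_{A_N}$ converge to a non-random probability measure $\tmu$, either in moments or weakly in probability.
\item $\Delta_N=o(N)$.
\end{enumerate}
Then $\tmu_{A_N\circ\cE_N}$ converges weakly in probability to the unique probability measure $\nu_p$ such that
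\begin{equation}\label{eq:limit}
s_{\nu_p}(z)\ =\ \int\frac{d\tmu(\lambda)}{\theta\lambda-z-t\,s_{\nu_p}(z)}\qquad(\Im z>0).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $\nu_{1/2}$ is the semi-circle on $[-2,2]$, and $\nu_p\to\tmu$ weakly as $p\to1$.
\item[(b)] For $p>1/2$ we have
\[
\theta\rad\tmu-2\sqrt t\ \le\ \rad\nu_p\ \le\ \theta\rad\tmu+2\sqrt t,
\]
so $\nu_p$ has bounded support if and only if $\tmu$ does.
\item[(c)] If the convergence in (1) is in moments, then $\tmu_{A_N\circ\cE_N}\to\nu_p$ weakly almost surely. Its moments converge almost surely to those of $\nu_p$, and its expected moments have the same limits. In this case condition (2) is not needed.
\end{enumerate}
\end{thm}

Equation \eqref{eq:limit} is Pastur's equation \cite{Pa}. It says that $\nu_p$ is the free convolution of the dilate of $\tmu$ by $\theta$ with the semi-circle of variance $t$ (see \cite{Bi}), though we use no free probability. Since we prove weak convergence directly, we neither need nor assert that $\nu_p$ is always determined by its moments; see Remark \ref{rek:carleman}.

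\begin{rek}\label{rek:example}
The almost sure statement depends on the definition of convergence adopted in \cite{BLMST}. It is false if (1) is read as weak convergence alone, even when that convergence is almost sure and $\mathfrak p$ is Gaussian. For $N\ge2$ let $k=\lceil(\log N)^{1/3}\rceil$, and give $(i,j)$ a label that records the unordered pair of residues of $i$ and $j$ modulo $k$. Use new variables for each $N$. Then $\Delta_N=\lceil N/k\rceil=o(N)$, and $\tmu_{A_N}\to\delta_0$ surely because $A_N$ has rank at most $k$. The events $\{\max_{i,j}|a_{ij}|\le1/2\}$ are independent and have probability at least $3^{-k^2}=N^{-o(1)}$, so almost surely infinitely many occur. On each of them $\tmu_{A_N\circ\cE_N}$ has second moment at most $1/4$. This rules out convergence to $\nu_{1/2}$, whose second moment is 1.
\end{rek}

The real symmetric Toeplitz and singly palindromic Toeplitz ensembles converge in moments to measures of unbounded support \cite{BDJ,HM,MMS}, which gives the following.

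\begin{cor}
For these two ensembles, with entries as in Definition \ref{def:ensemble}, $\tmu_{A_N\circ\cE_N}$ converges weakly almost surely. The limit is the semi-circle for $p=1/2$, and has unbounded support for $p>1/2$.
\end{cor}

Our tools are classical. The resolvent computation follows the integration by parts method of Khorunzhy, Khoruzhenko and Pastur \cite{KKP}. Centered matrices whose variances are controlled only on average are studied in \cite{GNT,Zh}. Bounding a norm by counting four-cycles is familiar from quasi-random graphs \cite{CGW}, and Lemma \ref{lem:conc} is in the spirit of the concentration results of \cite{GZ,Po}. Bo\.zejko and Bo\.zejko \cite{BB} showed that, for strongly multiplicative weights on pairings, discounting each crossed pair corresponds to a dilation followed by free convolution with a semi-circle. Together with \cite[Theorem 3.4]{BLMST}, their result already identifies $\nu_p$ in the singly palindromic case. None of these results is used in our proof, which needs only the Efron--Stein inequality and textbook facts about matrices and weak convergence.

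In \S\ref{sec:prelim} we prove the norm bound and record a concentration inequality. In \S\ref{sec:transform} we find the limit, and its radius, for a frozen matrix. The estimates of \S\ref{sec:moments} serve only the case of convergence in moments. We assemble the proof of Theorem \ref{thm:main} in \S\ref{sec:limit}.

\section{Preliminaries}\label{sec:prelim}

\begin{defi}[Flat]
A sequence of real symmetric $N\times N$ matrices $A_N$ is \textbf{flat} if $\|A_N\circ A_N-J\|=o(N)$.
\end{defi}

The next lemma is our only use of condition (2).

\begin{lem}\label{lem:flat}
For a structured ensemble with $\Delta_N=o(N)$, we have $\|A\circ A-J\|/N\to0$ in probability.
\end{lem}

\begin{proof}
The matrix $B=A\circ A-J$ has centered entries $b_{ij}=x_{L(i,j)}^2-1$, and
\[
\E\|B\|^4\ \le\ \E\Tr B^4\ =\ \sum_{i,j,k,l}\E[b_{ij}b_{jk}b_{kl}b_{li}].
\]
Each term is at most $\E(x_1^2-1)^4$, and vanishes unless $L(i,j)$ equals $L(j,k)$, $L(k,l)$ or $L(l,i)$. Given the other three indices, there are at most $\Delta_N$ choices of $i$ in each of the first two cases, and of $j$ in the third. The sum is therefore $O(N^3\Delta_N)=o(N^4)$.
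\end{proof}

Let $F$ be a real function of finitely many independent random variables, and suppose that $F$ has finite moments. Let $F_\alpha$ be its value when the variable with index $\alpha$ is replaced by an independent copy, and put $V=\sum_\alpha(F-F_\alpha)^2$. The Efron--Stein inequality \cite[Proposition 1]{BBLM} states that $\Var F\le\frac12\E V$. It implies the following crude form of \cite[Theorem 2]{BBLM}.

\begin{lem}\label{lem:ES}
For $q=1,2,4,8,\dots$ we have $\E(F-\E F)^{2q}\le C_q\,\E V^q$, where $C_q$ depends only on $q$.
\end{lem}

\begin{proof}
Assume $\E F=0$. The case $q=1$ is the Efron--Stein inequality. For $q\ge2$ apply that inequality to $F^q$. Since
\[
(F^q-F_\alpha^q)^2\ \le\ q^2(F^{2q-2}+F_\alpha^{2q-2})(F-F_\alpha)^2
\]
and $F,F_\alpha$ are exchangeable, we get $\E F^{2q}\le(\E F^q)^2+q^2\E[F^{2q-2}V]$. By H\"older's inequality, $\|F\|_{L^{2q}}^2\le\|F\|_{L^q}^2+q^2\|V\|_{L^q}$, and the claim follows by induction.
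\end{proof}

\section{Determining the Stieltjes Transform}\label{sec:transform}

In this section only the signs are random. We allow an arbitrary first term in \eqref{eq:split}, because the choice $0$ will give us the bounds on the support.

\subsection{Signing a Fixed Matrix}

\begin{thm}\label{thm:frozen}
Let $A_N$ and $D_N$ be non-random real symmetric matrices. Suppose that $A_N$ is flat and that $\mu_{D_N}$ converges weakly to a probability measure $\mu$. Put
\[
W_N\ =\ N^{-1/2}A_N\circ(\cE_N-\theta J).
\]
Then there is a unique probability measure $\nu$ with
\begin{equation}\label{eq:pastur}
s_\nu(z)\ =\ s_\mu\bigl(z+t\,s_\nu(z)\bigr)\qquad(\Im z>0),
\end{equation}
and $\mu_{D_N+W_N}\to\nu$ weakly almost surely.
\end{thm}

\begin{proof}
Write $h_{ij}=a_{ij}/\sqrt N$, $h=\max|h_{ij}|$ and $\beta=\|(h_{ij}^2)-J/N\|$. By flatness $\beta\to0$, and so $h^2\le\beta+1/N\to0$. For complex numbers $u_i,v_j$ of modulus at most 1, the definition of $\beta$ gives
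\begin{equation}\label{eq:average}
\Bigl|\frac1N\sum_{i,j}h_{ij}^2u_iv_j-\Bigl(\frac1N\sum_iu_i\Bigr)\Bigl(\frac1N\sum_jv_j\Bigr)\Bigr|\ \le\ \beta.
\end{equation}
In particular $N^{-1}\sum_{i,j}h_{ij}^2\le1+\beta$.

Fix $z$ with $\Im z\ge2$, and set
\[
G=(D+W-z)^{-1},\quad m_N=\E\tr G,\quad R=(D-z-tm_N)^{-1},\quad K=GR.
\]
The matrix $R$ is non-random, and $\|R\|\le1/2$ because $\Im m_N\ge0$. Also $\|G\|\le1/2$, even if we let $\epsilon_{ij}=\epsilon_{ji}$ vary over $[-1,1]$. Let $T_{ij}$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Then
\begin{equation}\label{eq:derivative}
\frac{\partial G}{\partial\epsilon_{ij}}\ =\ -h_{ij}GT_{ij}G,\qquad
\Bigl\|\frac{\partial^2G}{\partial\epsilon_{ij}^2}\Bigr\|\ \le\ h_{ij}^2.
\end{equation}

\emph{Step 1: Concentration.} As $|\tr(GT_{ij}G)|\le1/(2N)$, changing the sign $\epsilon_{ij}$ moves $\tr G$ by at most $|h_{ij}|/N$. Lemma \ref{lem:ES} applies to the real and imaginary parts with $V\le(1+\beta)/N$, and gives
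\begin{equation}\label{eq:fourth}
\E|\tr G-m_N|^4\ =\ O(N^{-2}).
\end{equation}

\emph{Step 2: Integration by parts.} For one sign $\epsilon$ and a smooth function $f$ on $[-1,1]$,
\[
\E[(\epsilon-\theta)f(\epsilon)]\ =\ t\,\frac{f(1)-f(-1)}2\ =\ t\,\E f'(\epsilon)+O(\max|f''|).
\]
Apply this to $K_{ji}$ as a function of $\epsilon_{ij}$, with the other signs fixed. By \eqref{eq:derivative},
\[
\E[W_{ij}K_{ji}]\ =\ -t\,h_{ij}^2\,\E\bigl[K_{ii}G_{jj}+\mathbf 1_{i\ne j}\,G_{ji}K_{ji}\bigr]+O(|h_{ij}|^3).
\]
Sum over $i,j$ and divide by $N$. The error terms contribute $O(h)$. The products $G_{ji}K_{ji}$ contribute $O(h^2)$ by Cauchy--Schwarz, since the columns of $G$ and $K$ have length at most 1. The products $K_{ii}G_{jj}$ are handled by \eqref{eq:average}, and we obtain
\[
\E\tr(WK)\ =\ -t\,\E[\tr K\,\tr G]+o(1).
\]
Now take the expected trace of the resolvent identity $R-G=R(W+tm_N)G$. With \eqref{eq:fourth}, this yields
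\begin{equation}\label{eq:approx}
\tr R-m_N\ =\ t\,\E[(m_N-\tr G)\tr K]+o(1)\ =\ o(1).
\end{equation}

\emph{Step 3: The limit.} The functions $\phi_N(w)=s_{\mu_{D_N}}(z+tw)$ and $\phi(w)=s_\mu(z+tw)$ map $\{\Im w\ge0\}$ to itself with Lipschitz constant at most $1/4$, and $\phi_N\to\phi$ pointwise. Let $m=m(z)$ be the unique fixed point of $\phi$. Since $\tr R=\phi_N(m_N)$, equation \eqref{eq:approx} gives
\[
\tfrac34|m_N-m|\ \le\ |m_N-\phi_N(m_N)|+|\phi_N(m)-\phi(m)|\ \longrightarrow\ 0.
\]
By \eqref{eq:fourth} and the Borel--Cantelli lemma, almost surely $s_{\mu_{D+W}}(\ii y)\to m(\ii y)$ for all rational $y\ge2$. On this event every vague subsequential limit $\nu$ of $\mu_{D+W}$ has $s_\nu(\ii y)=m(\ii y)$ for these $y$. This determines the analytic function $s_\nu$, and hence $\nu$. Because $|m|\le1/2$, dominated convergence gives
\[
\nu(\mathbb R)\ =\ \lim_{y\to\infty}-\ii y\,m(\ii y)\ =\ \lim_{y\to\infty}\int\frac{-\ii y\,d\mu(\lambda)}{\lambda-\ii y-t\,m(\ii y)}\ =\ 1,
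\]
so the convergence is weak. Equation \eqref{eq:pastur} follows by analytic continuation. Any other solution has the same transform $m(z)$ for $\Im z\ge2$, and so equals $\nu$.
\end{proof}

\subsection{The Support}

\begin{cor}\label{cor:support}
In Theorem \ref{thm:frozen}, if $\mu=\delta_0$ then $\nu$ is the semi-circle on $[-2\sqrt t,2\sqrt t]$, understood as $\delta_0$ when $t=0$. In general,
\[
\rad\nu\ \le\ \rad\mu+2\sqrt t\qquad\text{and}\qquad\rad\mu\ \le\ \rad\nu+2\sqrt t.
\]
\end{cor}

\begin{proof}
For $\mu=\delta_0$, equation \eqref{eq:pastur} reads $ts_\nu^2+zs_\nu+1=0$, which is the equation of this semi-circle.

Suppose that $\mu_{M_N}\to\kappa$ weakly. Then $\rad\kappa\le r$ if and only if, for every $r'>r$, just $o(N)$ eigenvalues of $M_N$ lie outside $[-r',r']$. By the min-max principle, this says that $M_N$ is a symmetric matrix of norm at most $r'$ plus one of rank $o(N)$. Such decompositions can be added. Hence the radius of the limit is subadditive whenever two sequences and their sum all have limits.

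Apply Theorem \ref{thm:frozen} with $D_N$ and also with $0$ in its place, and fix signs for which both conclusions hold. The limits for $W$ and $-W$ have radius $2\sqrt t$. The two inequalities come from the sums $D+W$ and $(D+W)+(-W)$.
\end{proof}

\section{Behavior of the Moments}\label{sec:moments}

In this section $A$ is a structured ensemble whose expected rescaled moments are bounded:
\begin{equation}\label{eq:bounded}
\E\Tr A^{2k}\ =\ O(N^{k+1})\qquad\text{for each }k\ge1.
\end{equation}
For a sequence $y$ write $A[y]=(y_{L(i,j)})$, so that $A=A[x]$. Let $S=S_N$ be any non-random symmetric matrices with entries $\pm1$. Implied constants do not depend on $N$, on $S$ or on the label. We first transfer \eqref{eq:bounded} to other entries by a standard symmetrization.

\begin{lem}\label{lem:compare}
Assume \eqref{eq:bounded}. If $y$ is a centered i.i.d.\ sequence with finite moments, then $\E\Tr(A[y]\circ S)^{2k}=O(N^{k+1})$. Further, the number $n_\alpha$ of positions with label $\alpha$ is $O(N^{7/4})$.
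\end{lem}

\begin{proof}
Let $Q_k$ be the number of tuples $(i_1,\dots,i_{2k})$ for which every label occurs an even number of times among $L(i_1,i_2),\dots,L(i_{2k},i_1)$. If $\xi$ is an i.i.d.\ sequence with a symmetric law and finite moments, only these tuples contribute to the expected trace. Thus
\[
(\E\xi_1^2)^kQ_k\ \le\ \E\Tr A[\xi]^{2k},\qquad
\E\Tr(A[\xi]\circ S)^{2k}\ \le\ (\E\xi_1^{2k})\,Q_k.
\]
Let $x',y'$ be independent copies of $x,y$. On symmetric matrices, $\Tr M^{2k}$ is the $2k$-th power of a norm. The triangle inequality therefore gives
\[
Q_k\ \le\ \E\Tr A[x-x']^{2k}\ \le\ 4^k\,\E\Tr A^{2k}\ =\ O(N^{k+1}),
\]
and Jensen's inequality in $y'$ gives
\[
\E\Tr(A[y]\circ S)^{2k}\ \le\ \E\Tr(A[y-y']\circ S)^{2k}\ =\ O(Q_k).
\]
Finally, let $M_\alpha$ be the zero-one matrix marking the positions with label $\alpha$. Testing it on the vector of all ones shows that
\[
(n_\alpha/N)^4\ \le\ \|M_\alpha\|^4\ \le\ \Tr M_\alpha^4\ \le\ Q_2\ =\ O(N^3).\qedhere
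\]
\end{proof}

\begin{lem}\label{lem:conc}
Assume \eqref{eq:bounded}, and let $Y=N^{-1/2}A\circ S$. For each $k\ge1$, we have $\tr Y^k-\E\tr Y^k\to0$ almost surely.
\end{lem}

\begin{proof}
We apply Lemma \ref{lem:ES} to $F=\tr Y^k$. For each of the at most $N^2$ labels in use, let $Y+U_\alpha$ be the matrix obtained by replacing $x_\alpha$ with an independent copy $x_\alpha'$. Let $\rho$ be the largest of the numbers $1$, $\|Y\|$, $\|Y+U_\alpha\|$ and $|x_\alpha-x_\alpha'|$. For fixed $l$, each of them has $2l$-th moment $O(N)$, by Lemma \ref{lem:compare} and the bound $\|Y\|^{2l}\le\Tr Y^{2l}$. Hence $\E\rho^{2l}=O(N^3)$.

Since $\tr U_\alpha^2\le\rho^2n_\alpha/N^2$, we have
\[
\sum_\alpha\tr U_\alpha^2\ \le\ \rho^2,\qquad
u\ :=\ \max_\alpha\tr U_\alpha^2\ =\ O(\rho^2N^{-1/4}).
\]
The matrices on the segment from $Y$ to $Y+U_\alpha$ have norm at most $\rho$, so Taylor's theorem gives
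\[
F_\alpha-F\ =\ k\tr(Y^{k-1}U_\alpha)+O(\rho^{k-2}\tr U_\alpha^2).
\]
The $U_\alpha$ occupy disjoint positions, and so are orthogonal for the trace inner product. By Bessel's inequality, $\sum_\alpha(\tr(Y^{k-1}U_\alpha))^2\le u\tr Y^{2k-2}\le u\rho^{2k-2}$. Also $\sum_\alpha(\tr U_\alpha^2)^2\le u\rho^2$. Therefore
\[
V\ =\ O(u\rho^{2k-2})\ =\ O(\rho^{2k}N^{-1/4}).
\]
Lemma \ref{lem:ES} with $q=32$ gives $\E(F-\E F)^{64}=O(N^{3-8})$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\section{Limiting Spectral Measure}\label{sec:limit}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that, along some sequence of sizes $N$,
\begin{equation}\label{eq:good}
\text{almost surely, $A_N$ is flat and $\tmu_{A_N}\to\tmu$ weakly.}
\end{equation}
Condition on $x$ and apply Theorem \ref{thm:frozen} with $D=\theta A/\sqrt N$. Here $\mu$ is the image of $\tmu$ under $\lambda\mapsto\theta\lambda$, so \eqref{eq:pastur} is \eqref{eq:limit}. By \eqref{eq:split} and Fubini's theorem, $\tmu_{A\circ\cE}\to\nu_p$ weakly almost surely along that sequence. Corollary \ref{cor:support} gives (b) and identifies $\nu_{1/2}$. As $p\to1$ we have $\theta\to1$ and $t\to0$, while $|s_{\nu_p}(z)|\le1/\Im z$. Thus \eqref{eq:limit} gives $s_{\nu_p}(z)\to s_{\tmu}(z)$, which completes (a). We now obtain \eqref{eq:good} from each form of condition (1).

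\begin{itemize}
\item \emph{Convergence in probability.} By Lemma \ref{lem:flat}, every subsequence has a further subsequence along which \eqref{eq:good} holds. Hence $\tmu_{A\circ\cE}\to\nu_p$ weakly in probability.

\item \emph{Convergence in moments.} Now \eqref{eq:bounded} holds. Lemma \ref{lem:compare} with $y_\alpha=x_\alpha^2-1$, $S=J$ and $k=3$ gives
\[
\E\bigl(\|A\circ A-J\|/N\bigr)^6\ =\ O(N^{-2}),
\]
so $A_N$ is almost surely flat. By Lemma \ref{lem:conc} with $S=J$, the moments of $\tmu_A$ converge almost surely to those of $\tmu$, and these determine $\tmu$. Thus \eqref{eq:good} holds along the full sequence.
\end{itemize}

It remains to prove the convergence of moments in (c). Condition on the signs and use Lemmas \ref{lem:compare} and \ref{lem:conc} with $S=\cE$. They show that each even moment of $\tmu_{A\circ\cE}$ is bounded in $N$, both in expectation and almost surely. Weak convergence with all even moments bounded implies convergence of all moments. We apply this to $\tmu_{A\circ\cE}$, and also to $\E\tmu_{A\circ\cE}$, which tends weakly to $\nu_p$ by bounded convergence.
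\end{proof}

\begin{rek}\label{rek:carleman}
In case (c), write $M_{2k}(\cdot)$ for the $2k$-th moment. If $\tmu$ satisfies Carleman's condition $\sum_kM_{2k}(\tmu)^{-1/(2k)}=\infty$, then so does $\nu_p$, which is therefore determined by its moments. Indeed, as in Corollary \ref{cor:support}, a change of rank $o(N)$ makes $\|W\|\le3$, and by interlacing this does not alter the limit for $D+W$. The triangle inequality and Fatou's lemma then give $M_{2k}(\nu_p)^{1/(2k)}\le M_{2k}(\tmu)^{1/(2k)}+3$.
\end{rek}

\section{Concluding Remarks and Future Work}

The structure of the ensemble reaches the signed limit only through $\tmu$. In particular, two ensembles that satisfy the hypotheses of Theorem \ref{thm:main} and have the same limit also have the same signed limit for every $p$, however their individual pairings contribute. The enumeration of pairings by crossing vertices in \cite[Theorem 1.5]{BLMST} is a separate result, which we neither use nor reprove.

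Two questions remain. The first is whether, in case (c), $\nu_p$ is determined by its moments even when Carleman's condition fails for $\tmu$. The second concerns ensembles that are not flat. For these \eqref{eq:average} no longer reduces the diagonal of the resolvent to its trace, and it would be interesting to know what replaces \eqref{eq:limit}.

\end{document}
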